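\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ex}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polylog}{polylog}

\title{Distributed Random Walks without the Diameter:\\ Whole Trajectories and Many Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das Sarma, Nanongkai, Pandurangan and Tetali showed that a network of diameter $D$ can generate a random walk of length $\ell$ in $\tO(\sqrt{\ell D})$ rounds of the CONGEST model. For $k$ independent walks they stated the bound $\tO(\sqrt{k\ell D}+k)$ and asked whether it is tight. We remove the diameter from both bounds. Our results are for simple, unweighted, undirected networks with $n$ nodes and $m$ edges, where $k$ and $\ell$ are known and at most polynomial in $n$.

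For $\ell=O(m^2)$, we generate the \emph{entire trajectory} of a walk, with every node learning its positions, in $\tO(\sqrt\ell)$ rounds. We also sample the endpoints of $k$ independent walks from arbitrary sources in $\tO(k+\sqrt\ell)$ rounds. The samples are exact, and the time bounds hold with high probability. As worst-case functions of $k$ and $\ell$, both bounds are optimal up to polylogarithmic factors (the second when sources output their destinations, or when $k\le\ell$). For $k$ entire trajectories with private coins and $\ell=O(m^2)$, the complexity is $\tilde\Theta(k\sqrt\ell)$.

The main tool is a preconditioner for shifted Laplacians. It is a sum of rank-one terms supported on shallow trees, and each node lies in only polylogarithmically many of the trees. As an application, we estimate the mixing time $\tau$ of a non-bipartite network from its worst starting node in $\tO(\sqrt\tau)$ rounds.
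\end{abstract}

\section{Introduction}

A random walk looks inherently sequential, since each step begins where the last one ended. Das Sarma, Nanongkai, Pandurangan and Tetali~\cite{DNPT} showed that a network can nevertheless produce $\ell$ steps in $\tO(\sqrt{\ell D})$ rounds, where $D$ is its diameter. Their algorithm prepares short walks everywhere and joins them one after another. Each junction costs a search of the network, which is where $D$ enters.

This paper shows that on simple graphs the factor $\sqrt D$ is unnecessary, even when the whole trajectory is required. When only endpoints are required, the number of walks enters additively. We build a walk in the opposite order to~\cite{DNPT}: first a few widely spaced points, then the points between them, and the individual steps last. This takes many linear systems, and our main technical result solves them all at once with very little bandwidth for each.

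\subsection{Distributed Computing Model}

The network is a connected, simple, unweighted, undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges. We use the CONGEST model~\cite{Peleg}. In each synchronous round, an edge carries $O(\log n)$ bits in each direction. Nodes have distinct IDs from a known polynomial range, know their neighbors' IDs, toss private coins, and compute locally for free. All nodes start together and are given $n$, $k$ and $\ell$. \emph{Throughout, $k,\ell\le n^{O(1)}$.}

The notation $\tO$ hides $\polylog n$ factors. ``With high probability'' (whp) means with probability at least $1-n^{-c}$, for any prescribed constant $c$. Our samplers are Las Vegas. Their outputs have exactly the required joint distribution, and whp all output and communication end within the stated time.

\subsection{Problems}

We study the three problems of~\cite{DNPT}. There are sources $s_1,\dots,s_k$, possibly repeated, and each node knows which walks start at it. We must sample independent simple random walks of length $\ell$ from these sources.
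\begin{enumerate}
\item In \emph{$k$-RW-DoS}, the destination of each walk outputs the ID of its source.
\item In \emph{$k$-RW-SoD}, the source of each walk outputs the ID of its destination.
\item In \emph{$k$-RW-pos}, each node outputs, for every walk, the times at which that walk visits it.
\end{enumerate}
The \emph{load} of an instance is the largest expected number of times that the $k$ walks together cross one edge in one direction.

\subsection{Motivation}

The bound $\tO(\sqrt{\ell D})$ gives no speedup when $D\ge\ell$. Yet a walk on a simple graph stays within distance $O(\sqrt{\ell\log n})$ of its source whp~\cite{Carne}, so distance alone justifies only about $\sqrt\ell$ rounds.

For the endpoint of one walk, this time is within reach of a classical tool. The $\ell$-th power of the transition matrix is approximated by a polynomial of degree $\tO(\sqrt\ell)$~\cite{Carne,SV}. However, that polynomial has signed coefficients and produces no trajectory. Evaluating it also keeps edges busy throughout, so $k$ sources cost $\tO(k\sqrt\ell)$ rounds. Trajectories and many sources are what the applications in~\cite{DNPT} use, and they are our subject.

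\subsection{Our Results}

\begin{theorem}[Trajectories]\label{thm:pos}
If $\ell=O(m^2)$, then $1$-RW-pos can be solved in $\tO(\sqrt\ell)$ rounds whp. More generally, if the nodes are given an upper bound $C$ on the load, then $k$-RW-pos can be solved in $\tO(C+\sqrt{k\ell}+k)$ rounds whp. The load is always $O(k\sqrt\ell+k\ell/m)$.
\end{theorem}

\begin{theorem}[Endpoints]\label{thm:end}
For arbitrary sources, $k$-RW-DoS and $k$-RW-SoD can be solved in $\tO(k+\sqrt\ell)$ rounds whp.
\end{theorem}

Theorem~\ref{thm:lower} gives worst-case lower bounds in terms of $k$ and $\ell$. The results compare as follows.
\begin{center}
\begin{tabular}{lll}
Problem & Upper bound & Lower bound\\\hline
$1$-RW-pos, $\ell=O(m^2)$ & $\tO(\sqrt\ell)$ & $\Omega(\sqrt\ell)$\\
$k$-RW-pos, $\ell=O(m^2)$ & $\tO(k\sqrt\ell)$ & $\Omega(k\sqrt\ell/\log n)$ (private coins)\\
$k$-RW-SoD & $\tO(k+\sqrt\ell)$ & $\Omega(k+\sqrt\ell)$\\
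$k$-RW-DoS & $\tO(k+\sqrt\ell)$ & $\Omega(k+\sqrt\ell)$ for $k\le\ell$
\end{tabular}
\end{center}
For simple graphs, this answers the question in~\cite{DNPT} of whether their bound for $k$ walks is tight. For example, with $k=\sqrt\ell$ the time for endpoints falls from $\tO(\ell^{3/4})$ to $\tO(\ell^{1/2})$ even at constant diameter. We do not claim optimality for each fixed value of $D$.

\paragraph{The main tool.}
Let $P$ be the transition matrix and $n^{-O(1)}\le\theta\le1$. Chebyshev iteration solves $B$ systems in $(1+\theta)I-P$ in $\tO(B\theta^{-1/2})$ rounds. We solve them in $\tO(B+\theta^{-1/2})$ rounds (Lemma~\ref{lem:solve}). To do so, we cut each column of the inverse into layers of geometrically decreasing height, and keep a layer with probability equal to its height. The surviving layers overlap very little, and they approximate the inverse spectrally within a polylogarithmic factor (Lemma~\ref{lem:pre}).

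\paragraph{Application.}
Another question in~\cite{DNPT} is how to estimate the mixing time from the worst starting node. Theorem~\ref{thm:mix} does this in $\tO(\sqrt{\tau_{mix}})$ rounds, with an arbitrarily small constant slack in the distance threshold.

\subsection{Related Work}

The method of~\cite{DNPT} was later adapted to reduce messages~\cite{DMP1} and to handle dynamic networks~\cite{DMP2}. Joining short walks is also used in massively parallel computation~\cite{LMOS}.

Nanongkai, Das Sarma and Pandurangan~\cite{NDP} proved a lower bound of $\Omega(\sqrt{\ell D})$. Their networks are multigraphs whose edge multiplicities force the walk along a prescribed path. They remark that subdividing edges gives simple graphs. Subdivision adds a node for every parallel edge, however, which changes $n$ and hence the factors hidden in $\tO$. Our theorems show that the bound does not extend to simple $n$-node graphs with $D=n^{\Omega(1)}$.

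One statement in~\cite{DNPT} needs a correction. Its Random Walk Visits Lemma bounds the visits of $k$ walks to a node $y$ by $\tO(\deg(y)\sqrt{k\ell}+k)$. This fails for large $k$, because $k$ walks from the end of a long path return there $\Theta(k\sqrt\ell)$ times. We do not use that lemma. Theorem~\ref{thm:end} implies the endpoint bounds stated there, while Theorem~\ref{thm:lower}(c) shows that they cannot extend to $k$-RW-pos for all $k$.

Several of our ingredients are known. Pemmaraju, Roy and Sobel~\cite{PRS} fill in a walk from the top down in the Congested Clique, using matrix powers. Steering a walk to a prescribed endpoint is Doob's $h$-transform. Obtaining exact samples by recomputing only when a random choice is too close to call is an idea credited to Propp; see~\cite{MST,PRS}. Reducing a matrix exponential to a few linear systems appears in~\cite{OSV}. Our preconditioner has the additive multilevel form of Bramble, Pasciak and Xu~\cite{BPX}. It uses level sets of personalized PageRank, familiar from local clustering~\cite{ACL}, and finds them with the codes of Kautz and Singleton~\cite{KS}.

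Forster et al.~\cite{FGLPSY} solve one Laplacian system in $n^{o(1)}(\sqrt n+D)$ rounds, and Anagnostides et al.~\cite{ALHZG} give bounds in terms of shortcut quality. These bounds do not give the polylogarithmic cost per additional system that we need.

\section{Algorithm for $k$-RW-pos}\label{sec:alg}

Write $d(x)$ for the degree of $x$, and let $(Pf)(x)$ be the average of $f$ over the neighbors of $x$. For $\theta>0$ put
\[
H_\theta=(1+\theta)I-P,\qquad K_\theta=\theta H_\theta^{-1}=\sum_{t\ge0}\frac{\theta}{(1+\theta)^{t+1}}P^t .
\]
A \emph{$\theta$-walk} is a simple random walk that stops, before each step, with probability $\theta/(1+\theta)$. Its expected length is $1/\theta$. Started at $x$, it ends at $y$ with probability $K_\theta(x,y)$. We have
\begin{equation}\label{eq:id}
K_\theta=\tfrac12K_{2\theta}+\tfrac12K_{2\theta}K_\theta,\qquad
K_\theta=\frac{\theta I+PK_\theta}{1+\theta},\qquad
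d(x)K_\theta(x,y)=d(y)K_\theta(y,x).
\end{equation}

\paragraph{The ideal algorithm.}
We first describe the random choices, assuming exact arithmetic and free communication. We may assume $\ell\ge4$. Let $b=c\lceil\log n\rceil$ for a large integer constant $c$, and let
\[
L=\max\{0,\lceil\tfrac12\log_2(\ell/k)\rceil\},\qquad \theta_i=2^i/\ell\quad(0\le i\le L).
\]
Then $\theta_L\le1$, $1/\theta_L\le\sqrt{k\ell}$, and $k2^L\le k+2\sqrt{k\ell}$. A \emph{segment of level $i$} is a pair $(x,y)$ that stands for a $\theta_i$-walk from $x$ conditioned to end at $y$. For each source $s$, the algorithm \textsc{Top-Down-Walk} does the following.

\begin{description}
\item[Phase 1: Choose the coarsest points.] Start with $z=s$. Repeat $b$ times: choose $w$ with probability $K_{\theta_0}(z,w)$, append the level-$0$ segment $(z,w)$, and set $z=w$.

\item[Phase 2: Refine.] For $i=0,\dots,L-1$, replace each level-$i$ segment $(x,y)$ by a sequence of level-$(i+1)$ segments, as follows. Put $\theta=\theta_i$ and $z=x$. Choose either ``finish'' or a node $w$, with respective probabilities
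\begin{equation}\label{eq:refine}
\frac{K_{2\theta}(z,y)}{2K_\theta(z,y)}\qquad\text{and}\qquad\frac{K_{2\theta}(z,w)K_\theta(w,y)}{2K_\theta(z,y)} .
\end{equation}
On ``finish'', append $(z,y)$ and stop. Otherwise append $(z,w)$, set $z=w$, and choose again.

\item[Phase 3: Fill in the steps.] Put $\theta=\theta_L$. For each level-$L$ segment $(x,y)$, start a token at $x$. At a node $z$, the token stops or moves to a neighbor $w$, with respective probabilities
\begin{equation}\label{eq:fill}
\frac{\theta\,\one[z=y]}{(1+\theta)K_\theta(z,y)}\qquad\text{and}\qquad\frac{K_\theta(w,y)}{(1+\theta)\,d(z)K_\theta(z,y)} .
\end{equation}

\item[Phase 4: Number the steps.] Concatenate the token paths and keep the first $\ell$ steps. If there are fewer, add ordinary random steps.
\end{description}
By~\eqref{eq:id}, both \eqref{eq:refine} and \eqref{eq:fill} are probability distributions.

\paragraph{A slower implementation.}
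Each choice needs at most two columns of a matrix $K_\theta$. Suppose that $k=1$ and that we refine until segments have expected length $\lambda$. Computing the columns one at a time by Chebyshev iteration takes $\tO((\ell/\lambda)\sqrt\lambda)$ rounds, and each token takes $\tO(\lambda)$ steps. The best choice of $\lambda$ gives $\tO(\ell^{2/3})$. To reach $\tO(\sqrt\ell)$, we must compute about $\sqrt\ell$ columns at a polylogarithmic cost each.

\paragraph{The faster implementation.}
A vector is stored with entry $x$ at node $x$. Each vector has an $O(\log n)$-bit name, and only nonzero entries are stored. The following subroutine is the heart of the algorithm.

\begin{lemma}[\textsc{Batch-Solve}]\label{lem:solve}
Let $\theta,\varepsilon\in[n^{-O(1)},1]$ and $B\le n^{O(1)}$ be known to all nodes. Suppose that they hold at most $B$ vectors $v$, with $O(\log n)$-bit entries of polynomial magnitude. In a fixed number $\tO(B+\theta^{-1/2})$ of rounds, they can compute a vector $f_v$ for each $v$, possibly raising \emph{alarms} for $v$, so that:
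\begin{enumerate}
\item[(a)] all nonzero entries of $f_v$ and all alarms for $v$ are within distance $\tO(\theta^{-1/2})$ of the support of $v$;
\item[(b)] if there is no alarm for $v$, then $\|f_v-K_\theta v\|_\infty\le\varepsilon$;
\item[(c)] whp there is no alarm.
\end{enumerate}
\end{lemma}

We also use \emph{queries of radius $r$}. In a query, a node sends a message to all nodes within distance $r$ and learns the sum of their numerical replies. Any $B$ queries can be completed in $O(B+r)$ rounds. Indeed, the deterministic algorithm of Lenzen and Peleg~\cite{LP} builds breadth-first trees of depth $r$ from $B$ roots in that time, and a node with several queries can simulate one virtual root for each. Running the tree-building messages in reverse order gathers the sums.

Each choice of the ideal algorithm has its own uniform \emph{seed} in $[0,1]$, whose bits are generated when needed. The options are ordered by ID, with ``finish'' or ``stop'' first. Their partial sums divide $[0,1]$ into intervals, and the interval containing the seed is chosen. In Phases 1 and 2 the source holds the seeds. In Phase 3, a node holds one seed for each token name and step count.

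Fix inverse polynomials $\varepsilon'\ll\varepsilon$ and $\eta$, to be chosen in Section~\ref{sec:analysis}. Suppose that we have nonnegative approximate probabilities with $\ell_1$ error at most $\varepsilon$. Call the choice \emph{safe} if its seed lies in a computed interval, at distance more than $\varepsilon$ from both ends. A safe choice agrees with the ideal one.

Phases 1 and 2 run in $b(L+1)$ stages, $b$ for Phase 1 and $b$ for each refinement. In a stage of Phase 2, every unfinished segment makes one choice.
\begin{enumerate}
\item The source announces $z$ and $y$ by a query.
\item Two calls to \textsc{Batch-Solve}, shared by all segments of all walks, compute the columns $K_{2\theta}\one_z$ and $K_\theta\one_y$ to accuracy $\varepsilon'$. Negative entries are replaced by zero.
\item Each node $w$ forms its approximation to $d(w)K_{2\theta}(w,z)K_\theta(w,y)$. By~\eqref{eq:id}, this quantity is $d(z)$ times the numerator for $w$ in~\eqref{eq:refine}.
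\item By queries, the source collects the alarms and the remaining quantities in~\eqref{eq:refine}. It locates its seed by binary search over IDs, using $O(\log n)$ more queries.
\end{enumerate}
A stage of Phase 1 is the same, with one column.

For Phase 3, the sources announce their segments, one call computes all columns $K_{\theta_L}\one_y$, and neighbors exchange their entries. Time is then divided into slots of $O(b)$ rounds. Each token waits for a uniformly random number of slots in $\{1,\dots,\Gamma\}$, where $\Gamma=\tO(C+\sqrt\ell)$ is given by Lemma~\ref{lem:load}, and then takes one step per slot. If more than $b$ tokens want a directed edge in one slot, they are dropped. Nodes record the name and step count of each token that passes. After $\Gamma+\lceil b/\theta_L\rceil+1$ slots, each source queries for alarms and for the length of each of its segments. Finally it announces the starting time of each segment. Only then do nodes output their positions.

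\paragraph{Aborting.}
A source \emph{aborts} a walk if it meets an alarm, an unsafe choice, a dropped token, or a computed value of the denominator $K_\theta(z,y)$ below $\eta/2$. (A token that meets such a choice or denominator is dropped.) It also aborts as soon as one of the following conditions fails:
\begin{enumerate}
\item[(C1)] each segment is refined into at most $b$ segments;
\item[(C2)] the walk has at most $b^22^i$ segments of level $i$;
\item[(C3)] each token takes at most $b/\theta_L$ steps;
\item[(C4)] the total length is between $\ell$ and $b^2\ell$.
\end{enumerate}
After aborting, the source learns all of $G$, runs the ideal algorithm \emph{with the same seeds}, and distributes the result. It requests bits of other nodes' seeds as needed. Alternate rounds are reserved for this slow procedure, so it does not disturb other walks.

\section{Analysis of \textsc{Top-Down-Walk}}\label{sec:analysis}

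We state three lemmas about the ideal algorithm and deduce Theorem~\ref{thm:pos}. We then prove them, and finally Lemma~\ref{lem:solve}.

\begin{lemma}\label{lem:correct}
The ideal algorithm produces $k$ independent simple random walks of length $\ell$.
\end{lemma}

\begin{lemma}\label{lem:typical}
For a suitable $\eta=n^{-O(1)}$, whp the ideal run satisfies (C1)--(C4), and every denominator $K_\theta(z,y)$ that it uses is at least $\eta$.
\end{lemma}

\begin{lemma}\label{lem:load}
The load is at most $ek\max\{\sqrt{8\ell},\ell/m\}$. If it is at most $C$, then whp independent walks of length $b^2\ell$ from the $k$ sources cross each directed edge at most $\Gamma=\tO(C+\sqrt\ell)$ times in total.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Since (C2) is enforced, every batch of vectors or queries has size at most $B=O(kb^22^L)=\tO(k+\sqrt{k\ell})$. Let $R=\tO(\sqrt\ell)$ bound the distance in Lemma~\ref{lem:solve}(a) for all $\theta_i$. A newly chosen point $w$ is within distance $R$ of $z$, so all segment endpoints are within distance $b(L+1)R$ of their source. Hence queries of radius $r=\tO(\sqrt{k\ell})$ always reach every relevant entry, alarm and token. The fixed schedule therefore has length
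\[
\tO(B+\sqrt\ell+r+\Gamma+1/\theta_L)=\tO(C+\sqrt{k\ell}+k).
\]

Take $\eta$ from Lemma~\ref{lem:typical}. Let $\varepsilon$ be a sufficiently small inverse polynomial, and put $\varepsilon'=\varepsilon\eta^2n^{-c'}$ for a large constant $c'$. If there is no alarm and the computed denominator is at least $\eta/2$, then the computed probabilities have $\ell_1$ error at most $n^{O(1)}\varepsilon'/\eta^2\le\varepsilon$. So a walk that is not aborted makes only ideal choices. An aborted walk makes them too. The output thus always equals the ideal output, and it is exact by Lemma~\ref{lem:correct}.

It remains to show that whp nothing is aborted. Until the first failure the run agrees with the ideal run, so we may bound events in that run. Lemmas~\ref{lem:solve} and~\ref{lem:typical} cover alarms, denominators and (C1)--(C4). A choice can be unsafe only if its seed is within $2\varepsilon$ of an exact partial sum. This has probability $O(n\varepsilon)$, and there are polynomially many choices.

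Finally, condition on the ideal paths, which are independent of the delays. Whp they cross each directed edge at most $\Gamma$ times. The number of tokens that want a given directed edge in a given slot is then a sum of independent indicators with mean at most $1$. By a Chernoff bound and a union bound, whp it never exceeds $b$. This is the random delay argument of~\cite{LMR}.
\end{proof}

\subsection{Correctness (Proof of Lemma~\ref{lem:correct})}

The length of a $\theta$-walk has generating function $\varphi_\theta(x)=\theta/(1+\theta-x)$, and $\sum_{j\ge1}2^{-j}\varphi_{2\theta}^j=\varphi_\theta$. So a $\theta$-walk can be generated by running $2\theta$-walks one after another, tossing a fair coin after each to decide whether to stop. Apply this description recursively, down to level $L$, to $b$ consecutive $\theta_0$-walks. Call the result the \emph{forward process}. It is a simple random walk with nested division points whose times are independent of the walk.

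Given the endpoints of all segments of levels at most $i$, the level-$i$ segments of the forward process are independent $\theta_i$-walks conditioned on their endpoints. By Bayes' rule and memorylessness, \eqref{eq:refine} is the conditional law of the next subsegment, and \eqref{eq:fill} is the conditional law of the next step. Phases 1--3 therefore sample the forward process. Its length is independent of the underlying walk, so Phase 4 gives a simple random walk of length $\ell$. Different walks use disjoint seeds. \qed

\subsection{A Typical Run (Proof of Lemma~\ref{lem:typical})}

Consider the forward process. The number of level-$i$ segments inside a level-$0$ segment is geometric with mean $2^i$. It exceeds $b2^i$ with probability at most $e^{-b}$, which gives (C2). A given segment has more than $b$ parts with probability $2^{-b}$. A level-$i$ segment is longer than $b/\theta_i$ with probability at most $(1+\theta_i)^{-b/\theta_i}\le2^{-b}$. A union bound over the first $b^22^i$ segments of each level gives (C1), (C3) and the upper bound in (C4). Each level-$0$ segment independently has length at least $\ell$ with probability $(1+1/\ell)^{-\ell}\ge1/e$, which gives the lower bound.

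Each denominator $K_{\theta_i}(z,y)$ corresponds to a moment of the forward process. For $i<L$ this is the start of a level-$(i+1)$ segment, and for $i=L$ it is a moment just before the walk decides whether to stop. Given the past, the rest of the current level-$i$ segment is a fresh $\theta_i$-walk from $z$. Its endpoint $y$ therefore satisfies $K_{\theta_i}(z,y)<\eta$ with probability at most $n\eta$. Under (C1)--(C4) there are only polynomially many such moments. A union bound over that many initial moments finishes the proof. \qed

\subsection{Congestion of the Tokens (Proof of Lemma~\ref{lem:load})}

From now on we use the inner product $\ip fg=\sum_xd(x)f(x)g(x)$ and its norm $\|\cdot\|$. The operator $P$ is self-adjoint for it, with spectrum in $[-1,1]$. Define the \emph{energy}
\begin{equation}\label{eq:energy}
\En_\theta(f,g)=\ip f{H_\theta g}=\sum_{xz\in E}(f(x)-f(z))(g(x)-g(z))+\theta\sum_xd(x)f(x)g(x),
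\end{equation}
and write $\En_\theta(f)=\En_\theta(f,f)$.

Let $\theta=1/\ell$ and $f=H_\theta^{-1}\one_y/d(y)$. The series for $H_\theta^{-1}$ gives $\sum_{t<\ell}P^t(x,y)/d(y)\le ef(x)$. Away from $y$ we have $f=Pf/(1+\theta)$, so $f$ attains its maximum $\gamma$ at $y$. Also $\En_\theta(f)=\gamma$ and $\sum_xd(x)f(x)=\ell$. The set $S=\{f>\gamma/2\}$ therefore has total degree at most $2\ell/\gamma$. If $S=V$, then $\gamma\le\ell/m$. Otherwise, some path of at most $2\ell/\gamma$ edges leads from $y$ out of $S$. Cauchy--Schwarz along this path gives
\[
\gamma=\En_\theta(f)\ge\frac{(\gamma/2)^2}{2\ell/\gamma},
\]
so $\gamma\le\sqrt{8\ell}$. This proves the first assertion.

The expected number of crossings of an edge out of $x$ is $\rho(x)=\sum_i\sum_{t<\ell}P^t(s_i,x)/d(x)$. Since $\sum_xd(x)\rho(x)=k\ell$, we have $\ell/m\le2C$. By reversibility, the corresponding function for steps $j\ell,\dots,(j+1)\ell-1$ is $P^{j\ell}\rho\le C$. So the longer walks cross a directed edge at most $b^2C$ times in expectation.

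By the first assertion, one walk of length $b^2\ell$ from any node crosses that edge at most $a=O(b^2(\sqrt\ell+C))$ times in expectation. By Markov's inequality and the strong Markov property, it makes $j\lceil2a\rceil$ crossings with probability at most $2^{-j}$. Truncate each walk's count at $b\lceil2a\rceil$, which whp changes nothing. A Chernoff bound for the $k$ independent truncated counts gives a total of $O(b^2C+ab^2)$ whp. \qed

\subsection{Solving Many Systems (Proof of Lemma~\ref{lem:solve})}

For a function $\phi$, let $\phi\phi^*$ be the operator $v\mapsto\ip\phi v\,\phi$. We write $\preceq$ for the semidefinite order. Neither this subsection nor the next uses connectivity of $G$.

\begin{lemma}[Local Preconditioner Lemma]\label{lem:pre}
Let $\theta\in[n^{-O(1)},1]$. In $\tO(\theta^{-1/2})$ rounds, the network can construct functions $\phi_a$ and rooted trees $T_a\subseteq G$ with the following properties. Each $T_a$ has depth $\tO(\theta^{-1/2})$ and contains the support of $\phi_a$. Each node lies in $\polylog n$ trees. Whp, the operator $Z=\sum_a\phi_a\phi_a^*$ satisfies
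\[
\kappa^{-1}H_\theta^{-1}\preceq Z\preceq H_\theta^{-1}
\]
for a known $\kappa=\polylog n$.
\end{lemma}

Assume this lemma for now. To apply $Z$ to $B$ vectors, sum each inner product up $T_a$ and send it back down. Forwarding partial sums in increasing order of name pipelines this in $O(B+\text{depth})$ rounds on one tree~\cite{Peleg}. Running all trees together costs a further $\polylog n$ factor. Applying $H_\theta$ takes $O(B)$ rounds.

Starting from $f=0$, perform $O(\kappa\log n)$ iterations of
\[
f\leftarrow f+Z(\theta v-H_\theta f).
\]
Each iteration multiplies the error $f-K_\theta v$ by $I-ZH_\theta$. Whp this operator contracts the norm $\En_\theta(\cdot)^{1/2}$ by a factor $1-1/\kappa$. That norm is within a polynomial factor of $\|\cdot\|_\infty$. Thus we reach any inverse polynomial accuracy, and rounding to $O(\log n)$ bits is harmless. We round zero to zero, and we clip values that overflow, which happens only if the preconditioner has failed. Each iteration enlarges the support by distance $\tO(\theta^{-1/2})$.

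Finally, compute the residual $\rho=v-\theta^{-1}H_\theta f$, and let $x$ raise an alarm if $|\rho(x)|>\varepsilon$. Part (a) follows from the bound on the support. Part (b) holds because $K_\theta v-f=K_\theta\rho$ and $K_\theta$ is stochastic. Part (c) holds if we iterate to accuracy $\varepsilon\theta/3$, since $\|\rho\|_\infty\le3\theta^{-1}\|f-K_\theta v\|_\infty$. \qed

\subsection{Proof of the Local Preconditioner Lemma}

We work at the scales $\Sigma=\{\theta,2\theta,4\theta,\dots\}\cap(0,2)$. Choose $J=O(\log n)$ with $n^34^{-J}\le\theta^2/64$. Until the last part of the proof, fix one scale $\sigma\in\Sigma$, and write $\En=\En_\sigma$ and $g_y=K_\sigma\one_y$. Then
\begin{equation}\label{eq:g}
g_y\ge0,\qquad\sum_yg_y(x)=1,\qquad\En(f,g_y)=\sigma d(y)f(y),\qquad\ip{g_y}v=d(y)(K_\sigma v)(y).
\end{equation}

\paragraph{Restricting a column to a set.}
For $A\subseteq V$, let $g_y^A$ be the function that vanishes outside $A$ and satisfies $H_\sigma g_y^A=\sigma\one_y$ on $A$. It is zero if $y\notin A$.

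\begin{claim}\label{cl:trunc}
If $u>0$ and $A\supseteq\{x:g_y(x)>u\}$, then $0\le g_y-g_y^A\le u$ and $\En(g_y-g_y^A)\le\sigma d(y)u$.
\end{claim}
\begin{proof}
Let $f=g_y-g_y^A$. Outside $A$ we have $0\le f\le u$, and on $A$ we have $f=Pf/(1+\sigma)$. So $f$ has neither a positive maximum nor a negative minimum in $A$, and $0\le f\le u$ everywhere. Since $H_\sigma f$ vanishes on $A$, we have $\En(f,g_y^A)=0$. Hence $\En(f)=\En(f,g_y)=\sigma d(y)f(y)\le\sigma d(y)u$.
\end{proof}

The construction needs only polylogarithmically many solves at each node, so it can afford the classical method.

\begin{claim}\label{cl:cheb}
A vector $K_\sigma v$ with $\|v\|_\infty\le1$, or a function $g_y^A$, can be computed deterministically to any inverse polynomial accuracy in $R_0=O(\theta^{-1/2}\log n)$ neighbor exchanges. For $g_y^A$, only edges inside $A$ are used, and the result is supported within distance $R_0$ of $y$ in $G[A]$.
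\end{claim}
\begin{proof}
Let $\alpha=1+\sigma$ and $\xi=\alpha-\sqrt{\alpha^2-1}\le1/(1+\sqrt\sigma)$. On $[-1,1]$ we have the Chebyshev expansion
\[
\frac1{\alpha-x}=\frac1{\sqrt{\alpha^2-1}}\Bigl(1+2\sum_{t\ge1}\xi^t\,\mathsf T_t(x)\Bigr).
\]
Truncate it at degree $R_0$ and apply it to $P$, or to the principal submatrix of $P$ on $A$. Both are self-adjoint contractions. Each step of the recurrence $\mathsf T_{t+1}=2x\mathsf T_t-\mathsf T_{t-1}$ is one exchange. A rounding error propagates through a Chebyshev polynomial of the second kind, of norm at most $R_0+1$. So $O(\log n)$ bits suffice.
\end{proof}

\paragraph{Finding the level sets of sampled columns.}
Let $Y_0=V$. For $1\le j\le J$, obtain $Y_j$ by keeping each node of $Y_{j-1}$ independently with probability $1/2$.

\begin{claim}\label{cl:lists}
For each $1\le j\le J$, in $\tO(\theta^{-1/2})$ rounds every node $x$ can compute a list $\mathcal L_j(x)$ of IDs. The list is a deterministic function of $Y_j$, and it contains every $y\in Y_j$ with $g_y(x)>2^{-j}$. For a suitable $q=O(\log n)$, whp all lists have fewer than $4q$ entries.
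\end{claim}
\begin{proof}
Put $u=2^{-j}$ and $\mu_x=\sum_{y\in Y_j}\min\{1,g_y(x)/u\}$. This is a sum of independent variables in $[0,1]$, and its mean is at most $\sum_yg_y(x)=1$. So whp $\mu_x\le q$ for all $x$.

Suppose that IDs have $h$ bits, and let $Q$ be the least prime above $4qh$. Associate with each possible ID $y$ the polynomial $p_y$ over $\mathbb F_Q$ whose coefficients are its bits. Two such polynomials agree at fewer than $h$ points. For each of the $Q^2=\polylog n$ pairs $(\alpha,\beta)\in\mathbb F_Q^2$, use Claim~\ref{cl:cheb} to compute
\[
\sum_{y\in Y_j:\ p_y(\alpha)=\beta}g_y
\]
to accuracy $u/4$. This is $K_\sigma$ applied to an indicator vector, each entry of which is known to its node. Node $x$ calls a pair \emph{hot} if its computed value is at least $3u/4$. It lists $y$ if all $Q$ pairs $(\alpha,p_y(\alpha))$ are hot. By nonnegativity, every $y\in Y_j$ with $g_y(x)>u$ is listed.

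For fixed $\alpha$, the values of $\beta$ partition $Y_j$, and each hot class contributes at least $1/2$ to $\mu_x$. So if $\mu_x\le q$, there are at most $2qQ$ hot pairs. But $4q$ listed IDs would give at least $4qQ-\binom{4q}2h>2qQ$ hot pairs.
\end{proof}

\paragraph{The layers.}
For $y\in Y_j$, let $A_j(y)=\{x:y\in\mathcal L_j(x)\}$, with $A_0(y)=\emptyset$. Claim~\ref{cl:trunc} applies to $A_j(y)$ with $u=2^{-j}$. This includes $j=0$, because $g_y\le1$. Define
\[
\psi_{y,j}=g_y^{A_j(y)}-g_y^{A_{j-1}(y)}\quad(1\le j\le J,\ y\in Y_j),\qquad
M_\sigma=\sum_{j=1}^J\sum_{y\in Y_j}\frac{2^j}{d(y)}\,\psi_{y,j}\psi_{y,j}^* .
\]
By Claim~\ref{cl:trunc} and the inequality $\En(f-f')\le2\En(f)+2\En(f')$,
\begin{equation}\label{eq:layer}
\En(\psi_{y,j})\le6\sigma d(y)2^{-j}.
\end{equation}
The support of $\psi_{y,j}$ lies in $S_{y,j}=A_j(y)\cup A_{j-1}(y)$. A node always lies in at most $nJ$ of these sets. If all lists have fewer than $4q$ entries, it lies in at most $8qJ$.

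\begin{claim}\label{cl:upper}
If each node lies in at most $\omega$ sets $S_{y,j}$, then $M_\sigma\preceq12\omega K_\sigma$.
\end{claim}
\begin{proof}
Given $v$, let $f=H_\sigma^{-1}v$. Let $\En_{y,j}(f)$ consist of the terms of $\En(f)$ in~\eqref{eq:energy} that belong to nodes of $S_{y,j}$ or to edges touching it. Cauchy--Schwarz over these terms gives
\[
\ip{\psi_{y,j}}v^2=\En(\psi_{y,j},f)^2\le\En(\psi_{y,j})\,\En_{y,j}(f).
\]
Each term occurs for at most $2\omega$ pairs $(y,j)$. By~\eqref{eq:layer},
\[
\ip v{M_\sigma v}\le6\sigma\sum_{y,j}\En_{y,j}(f)\le12\omega\sigma\En(f)=12\omega\ip v{K_\sigma v}.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:lower}
$\Ex M_\sigma\succeq K_\sigma^2/(4J)$.
\end{claim}
\begin{proof}
Put $\bar g_{y,j}=\Ex[g_y^{A_j(y)}\mid y\in Y_j]$, so that $\bar g_{y,0}=0$. The set $A_{j-1}(y)$ depends only on $Y_{j-1}$. Moreover, $Y_{j-1}$ has the same law given $y\in Y_j$ as given $y\in Y_{j-1}$. Hence
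\[
\Ex[\psi_{y,j}\mid y\in Y_j]=\bar g_{y,j}-\bar g_{y,j-1}.
\]
Since $\Pr[y\in Y_j]=2^{-j}$, Jensen's inequality and then Cauchy--Schwarz give
\[
\Ex\ip v{M_\sigma v}\ \ge\ \sum_y\frac1{d(y)}\sum_{j=1}^J\ip{\bar g_{y,j}-\bar g_{y,j-1}}v^2\ \ge\ \frac1J\sum_y\frac{\ip{\bar g_{y,J}}v^2}{d(y)} .
\]
By Claim~\ref{cl:trunc}, $\|g_y-\bar g_{y,J}\|^2\le n^24^{-J}$. Therefore
\[
\ip{\bar g_{y,J}}v^2\ge\tfrac12\ip{g_y}v^2-n^24^{-J}\|v\|^2.
\]
By~\eqref{eq:g}, $\sum_y\ip{g_y}v^2/d(y)=\|K_\sigma v\|^2$. So $J\,\Ex M_\sigma\succeq\frac12K_\sigma^2-n^34^{-J}I$. Finally, $K_\sigma\succeq(\theta/4)I$, so the choice of $J$ gives $n^34^{-J}I\preceq\frac14K_\sigma^2$.
\end{proof}

\paragraph{Summing over the scales.}
At one scale, the upper bound $K_\sigma$ and the lower bound $K_\sigma^2$ can be far apart. Summing over scales closes this gap. A \emph{trial} performs the construction at every scale and forms $Z_1=\sum_{\sigma\in\Sigma}\sigma^{-1}M_\sigma$. Call the trial \emph{good} if all its lists have fewer than $4q$ entries. Since $\sigma^{-1}K_\sigma=H_\sigma^{-1}\preceq H_\theta^{-1}$, Claim~\ref{cl:upper} shows that a good trial satisfies
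\[
Z_1\preceq\nu H_\theta^{-1},\qquad\text{where }\nu=96qJ|\Sigma|.
\]
Every trial satisfies the same bound with $12nJ|\Sigma|$ in place of $\nu$.

Let $\lambda\in[0,2]$ be an eigenvalue of $I-P$, and let $\sigma$ be the largest scale with $\sigma\le\theta+\lambda$. Then $\sigma\ge(\theta+\lambda)/3$ and $\sigma+\lambda\le2(\theta+\lambda)$. So $\sigma/(\sigma+\lambda)^2\ge1/(12(\theta+\lambda))$. Together with Claim~\ref{cl:lower}, this gives
\[
\Ex Z_1\succeq\frac1{4J}\sum_{\sigma\in\Sigma}\sigma^{-1}K_\sigma^2\succeq\frac1{48J}H_\theta^{-1}.
\]
Let $X=H_\theta^{1/2}Z_1H_\theta^{1/2}$ if the trial is good, and $X=0$ otherwise. Then $0\preceq X\preceq\nu I$. By the choice of $q$, a trial is bad with an arbitrarily small inverse polynomial probability, so $\Ex X\succeq I/(50J)$.

We use the matrix Chernoff bound~\cite{Tropp}: if $X_t$ are independent self-adjoint operators in dimension $n$, with $0\preceq X_t\preceq\nu I$ and $\sum_t\Ex X_t\succeq\mu I$, then $\sum_tX_t\succeq(\mu/2)I$ except with probability $ne^{-\mu/(8\nu)}$. Take $\Theta(\nu J\log n)$ independent trials. Whp all are good, and their average $\bar Z$ satisfies
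\[
\frac1{100J}H_\theta^{-1}\preceq\bar Z\preceq\nu H_\theta^{-1}.
\]

\paragraph{Distributed construction.}
The nodes compute their lists by Claim~\ref{cl:lists}. A node empties any list that has $4q$ or more entries. This never happens in a good trial, and it ensures that each node always belongs to only $\polylog n$ sets. Consequently, all functions $g_y^{A_j(y)}$ can be computed simultaneously by Claim~\ref{cl:cheb}, in $\tO(\theta^{-1/2})$ rounds. A listed ID that is not in $Y_j$ starts no computation.

Each $y\in Y_j$ then grows a breadth-first tree of depth $R_0$ inside $S_{y,j}$, again with polylogarithmic overlap. This tree contains the support of the computed $\psi_{y,j}$. (If $y\notin S_{y,j}$, the function is zero.) The computed functions change $\bar Z$ by an arbitrarily small inverse polynomial in norm. As $H_\theta^{-1}\succeq I/3$, this costs at most a factor $2$ in each bound. Divide the computed operator by $2\nu$ and absorb all scalar weights into the functions. The lemma follows with $\kappa=400\nu J$. \qed

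\section{Variations and Lower Bounds}

\subsection{Endpoints of $k$ Random Walks}

To sample endpoints, we skip the trajectories and compute the $\ell$-step distributions directly.

\begin{lemma}\label{lem:power}
For a known $1\le t\le n^{O(1)}$, Lemma~\ref{lem:solve} holds with $P^t$ in place of $K_\theta$ and $\sqrt t$ in place of $\theta^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\delta$ be a small inverse polynomial and $\Lambda=\lceil\ln(1/\delta)\rceil$. If $t\le8\Lambda$, multiply by $P$ directly. Otherwise put $\theta=\Lambda/t<1/8$. An eigenvalue $x$ of $P$ corresponds to the eigenvalue $w=(1-x)/(1+\theta-x)\in[0,1)$ of $I-K_\theta$. We approximate $x_+^t$, where $x_+=\max\{x,0\}$, by a polynomial in $w$.

Let $F(w)=(1-\theta w/(1-w))^t$. For $0\le w\le0.7$ we have $F(w)=x_+^t$, and for $w\ge0.5$ we have $x_+^t\le(1-\theta)^t\le\delta$. On the complex disk $|w|\le0.8$, $|F|\le e^{4\Lambda}$. So the $j$-th Taylor coefficient of $F$ has magnitude at most $e^{4\Lambda}(5/4)^j$. A Taylor polynomial $F_0$ of degree $O(\Lambda)$ is therefore within $\delta$ of $F$ on $[0,0.7]$, and its coefficients have absolute sum $e^{O(\Lambda)}$.

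Let $\chi(w)=\Pr[\mathrm{Bin}(h,w)\le0.6h]$, a polynomial of degree at most $h$. By Hoeffding's inequality, $\chi\ge1-e^{-h/50}$ on $[0,0.5]$ and $\chi\le e^{-h/50}$ on $[0.7,1]$. Choose $h=O(\Lambda)$ so large that $1-\chi\le\delta$ on the first interval and $|\chi F_0|\le\delta$ on the second. Put $p=\chi F_0$. Considering the intervals $[0,0.5]$, $[0.5,0.7]$ and $[0.7,1]$ in turn gives
\[
|p(w)-x_+^t|\le2\delta\qquad\text{for all }x\in[-1,1].
\]
The polynomial $p$ has degree $O(\log n)$ and coefficients of polynomial size. So $O(\log n)$ calls to \textsc{Batch-Solve} evaluate $p(I-K_\theta)v$, and their errors grow by at most a polynomial factor.

Finally, $x^t=x_+^t+(-1)^t(-x)_+^t$. For the second term, run the same procedure on the bipartite double cover of $G$, which $G$ simulates with constant overhead. On vectors of the form $(v,-v)$, its transition matrix acts as $-P$. Properties (a)--(c) are inherited from the individual calls.
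\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:end}]
Apply Lemma~\ref{lem:power} to the $k$ vectors $\one_{s_i}$, with $t=\ell$. By reversibility,
\[
P^\ell(s_i,x)=\frac{d(x)}{d(s_i)}(P^\ell\one_{s_i})(x).
\]
Each walk now needs a single choice. Its source makes the choice as in Section~\ref{sec:alg}, using its own seed and $O(\log n)$ queries of radius $\tO(\sqrt\ell)$. One more query informs the destination. If there is an alarm or the choice is unsafe, the source learns $G$ and evaluates the same seed exactly. Whp this does not happen. Each destination is the exact inverse distribution function evaluated at its own seed, so the destinations are exact and independent. The time is $\tO(k+\sqrt\ell)$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $k\ge1$, and let $\ell$ be sufficiently large. Consider an exact sampler with private coins that, on simple networks with $n=(k\ell)^{O(1)}$ nodes and IDs in $[n^3]$, finishes within $T$ rounds with probability at least $0.99$. Then:
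\begin{enumerate}
\item[(a)] $T=\Omega(\sqrt\ell)$ for each of the three problems;
\item[(b)] $T=\Omega(k)$ for $k$-RW-SoD, and also for $k$-RW-DoS if $k\le\ell$;
\item[(c)] $T=\Omega(k\sqrt\ell/\log n)$ for $k$-RW-pos.
\end{enumerate}
The hard networks have $k,\ell\le m$.
\end{theorem}
\begin{proof}
(a) Take a path of length $3k\ell$, with all sources at one end $s$. The first walk ends at distance more than $\sqrt\ell/2$ from $s$ with probability at least $1/2$. Suppose that $T+1<\sqrt\ell/2$. For $T$ rounds, the nodes at distance between $\sqrt\ell/2$ and $\ell$ from $s$ cannot distinguish this instance from the one with all sources at the other end. In that instance they never output a source or a position. This proves the bound for DoS and pos. For SoD, assign distinct IDs at random. The source learns only the IDs within distance $T+1$, so it names a more distant node for the first walk with probability $O(n^{-2})$.

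(b) Take a clique on $100k^2\ell$ nodes, and join one of its nodes $z$ to a new node $s$. Assign distinct IDs at random.

For SoD, start all walks at $s$. At time $\ell$, each node has probability $O(1/(k^2\ell))$ of holding a given walk. So with probability at least $1/2$, the destinations are $k$ distinct clique nodes other than $z$.

For DoS, attach $k$ leaves to $s$ and start one walk at each. A walk reaches $z$ within $\ell$ steps with probability $1-(k/(k+1))^{\lfloor\ell/2\rfloor}\ge0.35$, and it returns to $s$ with probability at most $0.01$. By Markov's inequality, with probability at least $1/4$ at least $k/10$ walks end in the clique.

In both cases, with constant probability, one side of the edge $sz$ outputs by round $T$ a list of at most $k$ IDs that includes $k/10$ distinct, initially unknown IDs from the other side. Fix that side's coins and initial knowledge. Its list is determined by the messages it receives, for which there are $n^{O(T)}$ possibilities. A fixed list succeeds with probability at most $2^kn^{-k/10}$. Hence $T=\Omega(k)$.

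(c) Use the path from (a). Let $W$ be the set of pairs $(i,t)$, $1\le t\le\ell$, such that walk $i$ is at $s$ at time $t$. Every return requires a fair coin at the neighbor of $s$ to point toward $s$, so $\Pr[W=w]\le2^{-|w|}$. Each walk returns $\Omega(\sqrt\ell)$ times with probability at least $0.9$, by the standard estimate for zeros of a simple random walk. So $\Pr[|W|\ge h]\ge0.8$ for some $h=\Omega(k\sqrt\ell)$.

After $T$ rounds, let $W_1$ be the set of pairs with $t\ge1$ output by $s$, and let $W_2$ be the set of such pairs output by no other node. If $W_1=W_2$, both equal $W$. Let $\tau$ be the transcript on the edge at $s$. Since the coins are private,
\[
\Pr[\tau,\ W_1=W_2=w]=\alpha_\tau(w)\beta_\tau(w),\qquad\text{where }\sum_w\alpha_\tau(w)\le1,\quad\sum_w\beta_\tau(w)\le1 .
\]
For $|w|\ge h$, the product is at most $2^{-h}$. By Cauchy--Schwarz,
\[
0.79\le\sum_\tau\sum_{|w|\ge h}\alpha_\tau(w)\beta_\tau(w)\le2^{-h/2}\sum_\tau\sum_w\sqrt{\alpha_\tau(w)\beta_\tau(w)}\le2^{-h/2}n^{O(T)}.
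\]
Thus $T=\Omega(h/\log n)$.
\end{proof}

\section{Application: The Worst-Case Mixing Time}

Assume that $G$ is not bipartite, and let $\pi(x)=d(x)/2m$. Define
\[
\Delta(t)=\max_x\|P^t(x,\cdot)-\pi\|_1,\qquad\tau(\delta)=\min\{t:\Delta(t)<\delta\},\qquad\tau_{mix}=\tau\bigl(\tfrac1{2e}\bigr).
\]
It is standard that $\Delta$ is nonincreasing and submultiplicative, and that $\tau_{mix}\le n^{O(1)}$. The algorithms of~\cite{DNPT,MP} estimate the mixing time from one given source. The spectral method of~\cite{KM} takes $\tO(\tau_{mix})$ rounds, and the spectral gap determines $\tau_{mix}$ only up to a logarithmic factor. We treat all sources together by combining Lemma~\ref{lem:power} with Indyk's Cauchy sketch~\cite{Indyk}.

\begin{theorem}\label{thm:mix}
Let $G$ be non-bipartite and $n^{-O(1)}\le\epsilon\le1/2$. Whp, in $\tO(\epsilon^{-2}+\sqrt{\tau_{mix}})$ rounds, all nodes can learn a number $\tilde\tau$ with
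\[
\tau\bigl(\tfrac{1+\epsilon}{2e}\bigr)\le\tilde\tau\le\tau\bigl(\tfrac{1-\epsilon}{2e}\bigr).
\]
\end{theorem}
\begin{proof}
Carne's inequality~\cite{Carne} states that $P^t(x,y)\le2\sqrt{d(y)/d(x)}\,e^{-\mathrm{dist}(x,y)^2/2t}$. So $P^{\tau_{mix}}(x,\cdot)$ puts mass at least $0.9$ within distance $O(\sqrt{\tau_{mix}\log n})$ of $x$. Any two of these distributions are at $\ell_1$ distance less than $1/e$, so any two of these balls intersect. Thus $D=\tO(\sqrt{\tau_{mix}})$, and we can afford a global breadth-first tree.

To test a value $t$, draw $B=O(\epsilon^{-2}\log n)$ vectors $v$ with independent standard Cauchy entries. Whp the entries are polynomially bounded, and we round them to inverse polynomial accuracy. Compute all $P^tv$ by Lemma~\ref{lem:power}, and all sums $\sum_y\pi(y)v(y)$ on the tree. Up to rounding, node $x$ now has $B$ independent samples of
\[
\sum_y(P^t(x,y)-\pi(y))\,v(y).
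\]
This is a standard Cauchy variable multiplied by $\|P^t(x,\cdot)-\pi\|_1$. Whp the median absolute value of the samples is within a factor $1\pm\epsilon/4$ of that norm~\cite{Indyk}. Say that $t$ \emph{passes} if the largest of the nodes' medians is below $1/(2e)$. Whp, passing implies $\Delta(t)<(1+\epsilon)/(2e)$, and failing implies $\Delta(t)\ge(1-\epsilon)/(2e)$.

Treat $0$ as failing. Doubling and then binary search find a value $\tilde\tau$ that passes while $\tilde\tau-1$ fails. This value satisfies the stated inequalities. There are $O(\log n)$ tests, all with $t=O(\tau_{mix})$ by submultiplicativity.
\end{proof}

\section{Concluding Remarks}

On simple undirected networks, a whole trajectory of length $\ell=O(m^2)$ has the same worst-case cost as its endpoint, up to polylogarithmic factors. So do the endpoints of $\sqrt\ell$ independent walks.

Several questions remain. Our $\Omega(\sqrt\ell)$ lower bound uses a network of large diameter. For polylogarithmic diameter, our bound for one trajectory matches that of~\cite{DNPT}, and we do not know whether it is optimal. Our lower bound for $k$ trajectories needs private coins, and our bounds for $k$-RW-DoS match only for $k\le\ell$. We have not tried to reduce the number of messages or the polylogarithmic factors, which are large. Finally, it would be interesting to see which other algorithms that solve many Laplacian systems benefit from the Local Preconditioner Lemma.

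\end{document}
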